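# Lipschitz Continuity and Uniform Strong Unicity of Best Approximation in $C_0(T)$ Are Equivalent in Codimension at Least Two

Claude

*Autonomous unpublished manuscript*

**Abstract**—Let $G$ be a nonzero closed subspace of the real space $C_0(T)$, of finite or infinite dimension and of codimension at least two. We prove that the metric projection onto $G$ is Lipschitz continuous if and only if best approximations from $G$ are uniformly Hausdorff strongly unique. Both properties hold exactly when the extreme annihilating measures of $G$ are finitely supported, with atoms bounded away from zero. If they fail and $G$ is proximinal, then arbitrarily small perturbations of functions of norm one displace a best approximation by almost 2, which is the trivial upper bound. The equivalence is false for hyperplanes. We also find the uniform Hausdorff strong unicity constant of every nonzero proper closed subspace.

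**Keywords**—Metric projections, Strong uniqueness, Error bounds, Lipschitz continuity, Annihilating measures.

## 1. INTRODUCTION

Let $T$ be a locally compact Hausdorff space, and let $X:=C_0(T)$ be the space of real continuous functions on $T$ that vanish at infinity, with the supremum norm. For a closed subspace $G$ of $X$ and $f\in X$, consider the problem

$$d(f):=\inf_{g\in G}\|f-g\|. \tag{1}$$

Its solution set is denoted by $P_G(f)$, and $G$ is called proximinal if this set is never empty. One wants to know how far an almost optimal $g$ can be from $P_G(f)$, and how far $P_G(f)$ can move when $f$ is perturbed. The first question is about error estimates and the second is about stability. They are measured by the uniform Hausdorff strong unicity constant and the Lipschitz constant,

$$\Gamma:=\inf_{f\in X,\ g\in G\setminus P_G(f)}\frac{\|f-g\|-d(f)}{\operatorname{dist}(g,P_G(f))},\qquad \Lambda:=\sup_{f\ne h}\frac{\mathrm H(P_G(f),P_G(h))}{\|f-h\|},$$

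where $\mathrm H$ is the Hausdorff distance. If $G$ is not proximinal, we put $\Gamma:=0$ and $\Lambda:=\infty$.

An error estimate always gives stability. Indeed, $\|f-g\|-d(f)\le2\|f-h\|$ for $g\in P_G(h)$, which yields the inequality of Cheney [1] and Park [2],

$$\Lambda\le 2/\Gamma. \tag{2}$$

Our subject is the converse: does $\Lambda<\infty$ imply $\Gamma>0$? Li [3] proved that it does when $G$ is finite-dimensional. In that case both conditions mean that $\{x:g(x)\neq0\}$ is compact for each $g\in G$. Bartelt and Li [4] then computed both constants for one-dimensional $G$. Earlier, Cline [5] had shown that a Haar space of dimension at least two on an infinite compact set has $\Lambda=\infty$, and Berdyshev [6] had studied uniform continuity of $P_G$ for finite-dimensional $G$. See [7] for a survey of strong uniqueness.

For infinite-dimensional $G$, the results known to us concern special classes. Closed subalgebras have Lipschitz continuous metric projections (Yost [8]). For infinite compact $T$, Chebyshev subspaces of finite codimension at least two have discontinuous ones (Morris [9]). Dutta and Narayana [10] characterized strong proximinality in finite codimension. Moreover, Li's equivalence cannot hold without exception. If $G=\{g\in C[0,1]:\int_0^1g=0\}$, then $P_G(f)=\{f-\int_0^1f\}$ and $\Lambda\le2$, whereas $\Gamma=0$.

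We show that hyperplanes are the only exceptions. Three notions are needed to describe the result.

First, let $G^\perp$ be the space of finite signed regular Borel measures that annihilate $G$. We call the extreme points of its unit ball *elementary measures*, and define

$$m(G):=\inf\{|\mu|(U):\ \mu\text{ elementary},\ U\text{ Borel},\ |\mu|(U)>0\}.$$

If $m(G)>0$, then the support of each elementary measure has at most $1/m(G)$ points, each of mass at least $m(G)$.

Second, $G$ has the *uniform extension property* with constant $M$ if, for each compact $R\subset T$ and each $g\in G$ with $|g|\le1$ on $R$, there is $g'\in G$ with $g'=g$ on $R$ and $\|g'\|\le M$.

Third, for proximinal $G$, put

$$\omega(t):=\sup\{\operatorname{dist}(0,P_G(r+\phi)):\ \|r\|=d(r)=1,\ \|\phi\|\le t\},\qquad \omega_0:=\lim_{t\downarrow0}\omega(t).$$

Here $0\in P_G(r)$, so $\omega$ measures how far a best approximation can be forced to move. Since $\|g\|\le2\|f\|$ for $g\in P_G(f)$, we always have $\omega_0\le2$.

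Our main result, Theorem 13, states that the following conditions are equivalent for every nonzero closed subspace $G$ of codimension at least two, finite or infinite:

(a) $\Gamma>0$.

(b) $\Lambda<\infty$.

(c) $G$ is proximinal and $P_G$ is uniformly continuous on the unit ball of $X$ for the distance $\mathrm H$.

(d) $G$ is proximinal and $\omega_0<2$.

(e) $m(G)>0$.

(f) $G$ has the uniform extension property.

Thus any improvement on the trivial bound $\omega_0\le 2$ forces a global linear error estimate. It also forces $G$ to be defined by relations among boundedly many point values. In fact $2\Lambda+1$ points suffice (Corollary 14). As an application, on an infinite $T$ no Chebyshev subspace whose dimension and codimension are both at least two has a metric projection that is uniformly continuous on the unit ball (Corollary 15).

The implication (b)⇒(a) does not come from a reverse form of (2). For the span of $(1,1,\epsilon)$ in $\mathbb R^3$, where $0<\epsilon<1$, the formulas of [4] give $\Gamma=\epsilon$ and $\Lambda=2/(1+\epsilon)$. The main difficulty, however, is that an infinite-dimensional subspace need not have any finitely supported annihilating measure. The finite reference sets of the classical theory must therefore be produced from stability alone.

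The following assumption is in force from now on.

ASSUMPTION 1. *$G$ is a closed subspace of $X=C_0(T)$, and $\{0\}\ne G\ne X$.*

In Section 2 we compute $\Gamma$ in terms of $m(G)$ and show that (a), (e) and (f) are equivalent. Section 3 contains the main theorem and its consequences. Three constructions of functions used along the way are collected in Section 4. They depend on no earlier result except Lemma 2.

## 2. THE HAUSDORFF STRONG UNICITY CONSTANT

We begin with a description of elementary measures. It leads to a correction lemma, from which we obtain both the value of $\Gamma$ and the uniform extension property. For finite $T$, elementary measures are normalized circuits, and the results of this section correspond to known relations between circuit imbalances, Hoffman constants and lifting maps [11–13]. The estimate in Lemma 3 adapts the circuit argument for Hoffman's bound (cf. [12]).

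We write $\mu(f):=\int f\,d\mu$ and $\mu=\mu^+-\mu^-=s_\mu|\mu|$, where $s_\mu$ takes the values $\pm1$. The first lemma goes back to de Branges [14] and Douglas [15].

LEMMA 2. *Let $w$ be continuous with $0<\inf w\le\sup w<\infty$, and let $\mu\in G^\perp$ satisfy $|\mu|(w)=1$. The following are equivalent:*

(i) *$\mu$ is an extreme point of $\{\rho\in G^\perp:|\rho|(w)\le1\}$;*

(ii) *every $h\in L^\infty(|\mu|)$ with $h\mu\in G^\perp$ is constant;*

(iii) *$G$ is dense in $\{h\in L^1(|\mu|):\mu(h)=0\}$.*

*In particular,* (i) *holds if and only if $\mu/\|\mu\|$ is elementary.*

PROOF. Conditions (ii) and (iii) are equivalent by the Hahn–Banach theorem. If (ii) fails, we can find $h\ne0$ with $h\mu\in G^\perp$, $|\mu|(hw)=0$ and $|h|\le1$. The measures $(1\pm h)\mu$ then show that (i) fails.

Conversely, let $\mu$ be the midpoint of two elements $\rho_1,\rho_2$ of the set in (i). Then $|\rho_1|+|\rho_2|=2|\mu|$. If (ii) holds, both $\rho_i$ are therefore multiples of $\mu$, and hence equal to $\mu$. ∎

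For an elementary measure $\mu$ and a Borel set $U$ with $|\mu|(U)>0$, define

$$\gamma_U:=\frac{1-|\mu|(U)}{|\mu|(U)},\qquad h_U:=\begin{cases}s_\mu&\text{on }T\setminus U,\\-\gamma_Us_\mu&\text{on }U.\end{cases} \tag{3}$$

Since $\mu(h_U)=0$, the function $h_U$ is a limit in $L^1(|\mu|)$ of elements of $G$.

LEMMA 3. *Suppose that $m:=m(G)>0$, and put $\kappa:=\max\{1,(1-m)/m\}$. Let $f\in X$, let $v\ge0$ be bounded and continuous, and let $e\ge0$ be a number. Assume that*

$$|f|\le v+e\qquad\text{and}\qquad\mu(f)\le|\mu|(v)\quad\text{for all }\mu\in G^\perp.$$

*Then for each $\eta>0$ there is $g\in G$ with $|f-g|\le v$ and $\|g\|\le\kappa e+\eta$.*

PROOF. Put $l:=\max\{f-v,-\kappa e\}$ and $u:=\min\{f+v,\kappa e\}$, so that $l\le u$. Let $c:=(u+l)/2$ and $w:=(u-l)/2+\eta$. Since $|c|\le|f|$, we have $c\in X$. For an elementary measure $\rho$,

$$\rho(c)-|\rho|\Big(\frac{u-l}2\Big)=\int\max\{s_\rho f-v,-\kappa e\}\,d|\rho|. \tag{4}$$

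The integrand is at most $e$. If the set $\{s_\rho f-v<-\kappa e\}$ has positive measure, then it has measure at least $m$, and (4) is at most $-\kappa em+(1-m)e\le0$. Otherwise (4) equals $\rho(f)-|\rho|(v)\le0$. In both cases $\rho(c)<|\rho|(w)$.

Give $X$ the equivalent norm $h\mapsto\|h/w\|$. In this norm, the distance from $c$ to $G$ is the maximum of $\mu(c)$ over the weak\* compact set in Lemma 2(i). This maximum is attained at an extreme point, so it is less than 1. Hence some $g_1\in G$ satisfies $l-\eta\le g_1\le u+\eta$, which gives

$$|f-g_1|\le v+\eta,\qquad\|g_1\|\le\kappa e+\eta.$$

Apply the same argument to $f-g_1$ with $(e,\eta)$ replaced by $(\eta,\eta/2)$, and continue in this way. The resulting series $g=\sum g_j$ converges in $G$, with $|f-g|\le v$ and $\|g\|\le\kappa e+(2\kappa+2)\eta$. Since $\eta$ is arbitrary, the lemma follows. ∎

We can now compute $\Gamma$. The one-dimensional case is [4, Theorem 3].

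THEOREM 4. *With the convention $1/0=\infty$,*

$$\Gamma=\min\Big\{1,\frac{m(G)}{1-m(G)}\Big\}.$$

PROOF. Suppose that $m(G)>0$. Given $f\in X$ and $g\in G$, apply Lemma 3 to $f-g$ with $v=d(f)$ and $e=\|f-g\|-d(f)$. It shows that $P_G(f)\ne\emptyset$ and $\operatorname{dist}(g,P_G(f))\le\kappa e$. Thus $\Gamma\ge1/\kappa$.

For the reverse inequality we may assume that $G$ is proximinal. Taking $f=0$ gives $\Gamma\le1$. By Proposition 17, $\Gamma\le1/\gamma_U$ whenever $\mu$ is elementary and $0<|\mu|(U)<1$. Taking the infimum over $\mu$ and $U$ completes the proof. ∎

THEOREM 5. *If $m(G)>0$, then $G$ has the uniform extension property with every constant $M>1/\Gamma$. Conversely, if $G$ has this property with constant $M$, then $m(G)\ge1/(M+1)$.*

PROOF. For the first assertion, apply Lemma 3 with $f=g$, $v=(|g|-1)^+$ and $e=1$.

For the second, let $\mu$ and $U$ be as in (3), and let $0<\eta<1$. By approximating $h_U$ and using regularity, we find $g\in G$ and a compact $R\subset T\setminus U$ such that $|g-s_\mu|\le\eta$ on $R$ and $|\mu|(T\setminus R)\le|\mu|(U)+\eta$. Choose $g'\in G$ with $g'=g$ on $R$ and $\|g'\|\le M(1+\eta)$. Then

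$$0=\mu(g')\ge(1-\eta)\big(1-|\mu|(U)-\eta\big)-M(1+\eta)\big(|\mu|(U)+\eta\big).$$

Letting $\eta\to0$ gives $|\mu|(U)\ge1/(M+1)$. ∎

## 3. LIPSCHITZ CONTINUITY

In this section we derive $m(G)>0$ from stability. We first turn stability into an inequality for measures whose positive and negative parts are confined to prescribed open sets. We use it to find a finite set such that each of its neighborhoods supports an annihilating measure. From this we bound the number of atoms of an elementary measure, and finally we bound their masses from below.

Lemmas 6–12 are proved under the following hypothesis on $G$ and two positive numbers $L$ and $\tau$:

$$G\text{ is proximinal},\qquad\omega(\tau)<L\tau,\qquad(L+2)\tau<1. \tag{H}$$

We need some terminology. For a measure $\lambda$ and a compact set $R$, let

$$\|\lambda\|_G:=\sup\{\lambda(g):g\in G,\ \|g\|\le1\},\qquad G^\perp(R):=\{\mu\in G^\perp:\operatorname{supp}\mu\subset R\}.$$

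A *reference measure* is a measure $\mu\in G^\perp$ of norm one such that $\operatorname{supp}\mu^+$ and $\operatorname{supp}\mu^-$ are disjoint and compact. It *certifies* a nonzero $r\in X$ if $r=\pm\|r\|$ on $\operatorname{supp}\mu^\pm$. By the Hahn–Banach theorem, a nonzero $r$ satisfies $d(r)=\|r\|$ if and only if some reference measure certifies it. Two reference measures $\mu_1,\mu_2$ are *compatible* if $\operatorname{supp}\mu_1^+\cup\operatorname{supp}\mu_2^+$ is disjoint from $\operatorname{supp}\mu_1^-\cup\operatorname{supp}\mu_2^-$.

Let $A=(A^+,A^-)$ be a pair of open sets, which may overlap. We write $\lambda\prec A$ if $\operatorname{supp}\lambda^\pm$ is a compact subset of $A^\pm$ for both signs. Let $\mathcal K(A)$ be the set of reference measures $\mu\prec A$. For an open set $O$, put $\mathcal K(O):=\mathcal K((O,O))$.

Suppose that $\nu\in\mathcal K(A)$, $\lambda\prec A$, $\|\lambda\|\le1$, $\phi\in X$ and $\|\phi\|\le1$. A *chain* for these data is a sequence of nonzero functions $r_k\in X$, certified by measures $\mu_k\in\mathcal K(A)$, with the following properties. It starts with $\|r_0\|=1$ and $\mu_0=\nu$, consecutive measures are compatible, and, with $t_k:=\tau\sum_{j<k}\|r_j\|$,

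$$\|r_{k+1}\|\le\|r_k\|+(t_{k+1}-t_k)\,\mu_{k+1}(\phi), \tag{5}$$

$$\nu(r_k)\ge1+t_k\,\nu(\phi), \tag{6}$$

$$\lambda(r_k)\ge-1+t_k\big(\lambda(\phi)-L\|\lambda\|_G\big). \tag{7}$$

Proposition 18 shows that chains always exist under (H).

LEMMA 6. *Let $\nu\in\mathcal K(A)$, $\lambda\prec A$ and $\|\lambda\|\le1$. Then, for every $\phi\in X$,*

$$\lambda(\phi)\le\max\Big\{\sup_{\mu\in\mathcal K(A)}\mu(\phi),\ -\nu(\phi)\Big\}+L\|\lambda\|_G\|\phi\|. \tag{8}$$

PROOF. We may assume that $\|\phi\|=1$. Let $\beta$ be the supremum in (8), put $b:=\lambda(\phi)-L\|\lambda\|_G$, and suppose that $b>\beta$. Along a chain, (5) and (7) give

$$-1+t_kb\le\|r_k\|\le1+t_k\beta.$$

Hence $(t_k)$ is bounded, and so $\|r_k\|\to0$. Adding (6) and (7), we get $t_k(b+\nu(\phi))\le2\|r_k\|$. Since $t_k\ge\tau$ for $k\ge1$, it follows that $b\le-\nu(\phi)$. ∎

Call a compact set $R$ *critical* if $\mathcal K(O)\ne\emptyset$ for every open $O\supset R$. Compact supersets of critical sets are critical, and so is each finite set $R$ with $G^\perp(R)\ne\{0\}$. A critical set need not itself support a nonzero annihilating measure.

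LEMMA 7. *If $R$ is critical and $\operatorname{supp}\lambda\subset R$, then $\operatorname{dist}(\lambda,G^\perp(R))\le L\|\lambda\|_G$.*

PROOF. Assume that $\|\lambda\|\le1$ and fix $\phi\in X$. For each open $O\supset R$, the set $\mathcal K(O)$ is nonempty and symmetric. Thus (8) gives

$$\lambda(\phi)\le\sup_{\mu\in\mathcal K(O)}\mu(\phi)+L\|\lambda\|_G\|\phi\|.$$

Take a weak\* cluster point of almost maximizing measures as $O$ decreases to $R$. It belongs to the unit ball $B$ of $G^\perp(R)$, so the inequality holds with $B$ in place of $\mathcal K(O)$. Consequently no $\phi$ separates $\lambda$ from the weak\* compact convex set $B+\{\rho:\|\rho\|\le L\|\lambda\|_G\}$, and $\lambda$ belongs to this set. ∎

The next two lemmas give a lower and an upper bound for distances between compatible measures.

LEMMA 8. *If $\mathcal K(O)$ contains two linearly independent measures, then it contains two compatible measures at distance at least $\tau/36$.*

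PROOF. Let $\nu$ be one of the two measures. Their span contains a measure $\lambda$ with $\|\lambda\|=\operatorname{dist}(\lambda,\mathbb R\nu)=1$. Choose $\phi\in X$ with $\|\phi\|\le1$, $\nu(\phi)=0$ and $\lambda(\phi)\ge1/2$, and take a chain with $A=(O,O)$.

By (6), $\|r_k\|\ge1$, so $t_k\ge k\tau$. If $\mu_j(\phi)\le1/4$ for all $j\le k$, then (5) and (7) give $-1+t_k/2\le1+t_k/4$, and hence $k\le8/\tau$. Therefore $\mu_k(\phi)>1/4$ for some $k\le9/\tau$. Since $\mu_0(\phi)=0$, two consecutive measures are at distance at least $\tau/36$. ∎

LEMMA 9. *Let $O$ be an open set such that $\mathcal K(O)$ does not contain two linearly independent measures. If $\mu_1,\mu_2$ are compatible reference measures with $|\mu_j|(T\setminus O)<\epsilon$ for $j=1,2$, then*

$$\|\mu_1-\mu_2\|\le10(L+1)\epsilon.$$

PROOF. We may assume that $\eta:=(L+1)\epsilon<1$. Put $S^\pm:=\operatorname{supp}\mu_1^\pm\cup\operatorname{supp}\mu_2^\pm$. Choose a compact set $K\subset O\cap(S^+\cup S^-)$ with $|\mu_j|(T\setminus K)\le\epsilon$ for $j=1,2$, and let $\lambda_j$ be the restriction of $\mu_j$ to $K$. Then

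$$\|\lambda_j\|_G\le\|\mu_j-\lambda_j\|\le\epsilon.$$

By Urysohn's lemma there are compactly supported $r,s\in X$ of norm one such that $r=\pm1$ on $S^\pm$, and $s=\operatorname{sgn}r$ wherever $r\ne0$. In particular $d(r)=1$ and $\mu_j(s)=1$.

Suppose first that $\mathcal K(O)=\{\nu,-\nu\}$. By (8), $\lambda_j(\phi)\le L\epsilon\|\phi\|$ whenever $\nu(\phi)=0$. Hence $\|\mu_j-c_j\nu\|\le\eta$ for some scalars $c_j$. Both $|c_j|$ lie in $[1-\eta,1+\eta]$, and evaluation at $s$ shows that $c_1$ and $c_2$ have the same sign. Thus $\|\mu_1-\mu_2\|\le4\eta$.

Now suppose that $\mathcal K(O)=\emptyset$. Choose $u\in X$ with $0\le u\le1$, $u=0$ on $K$, and $u=1$ on the compact set $(\operatorname{supp}r)\setminus O$. Put $f:=(1-\tau u)r$. By (H), there is $g\in P_G(f)$ with

$$\|g\|\le L\tau<1-\tau\le d(f).$$

Let $\nu$ certify $f-g$. The last inequality shows that $\operatorname{supp}\nu^\pm\subset V^\pm:=\{\pm r>0\}$. Since $\nu\notin\mathcal K(O)$, the function $u$ equals 1 somewhere on $\operatorname{supp}\nu$. Therefore

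$$d(f)=\nu(f)\le1-\tau|\nu|(u)<1.$$

Put $\delta:=1-d(f)>0$. On $K$ we have $sf=1$ and $s(f-g)\le d(f)$. On $\operatorname{supp}\nu$ we have $sf\le1$ and $s(f-g)=d(f)$. Hence

$$sg\ge\delta\ \text{ on }K,\qquad sg\le\delta\ \text{ on }\operatorname{supp}\nu. \tag{9}$$

Define a pair of open sets by

$$A^\pm:=\big(V^\pm\cap\{sg>\delta/2\}\big)\cup\big(V^\mp\cap\{sg<3\delta/2\}\big).$$

By (9), $\lambda_j\prec A$ and $-\nu\in\mathcal K(A)$.

Let $\mu\in\mathcal K(A)$, and let $s\mu=\alpha-\beta$ be the Jordan decomposition. Then $\alpha$ is carried by $\{sg>\delta/2\}$, $\beta$ is carried by $\{sg<3\delta/2\}$, and $\|\alpha\|+\|\beta\|=1$. From

$$0=\mu(g)=\alpha(sg)-\beta(sg)\ge\frac\delta2\|\alpha\|-\frac{3\delta}2\|\beta\|$$

we obtain $\mu(s)=\|\alpha\|-\|\beta\|\le1/2$.

Now take $\psi\in X$ with $\|\psi\|\le1$, and put $\phi:=s+\psi/4$. Then $\mu(\phi)\le3/4\le\nu(\phi)$ for every $\mu\in\mathcal K(A)$. Lemma 6, applied with $-\nu$ in place of $\nu$, gives

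$$\lambda_j(s)+\tfrac14\lambda_j(\psi)\le1+\tfrac14\nu(\psi)+\tfrac54L\epsilon.$$

Since $\lambda_j(s)\ge1-\epsilon$ and $\psi$ is arbitrary, $\|\lambda_j-\nu\|\le(4+5L)\epsilon$. Thus $\|\mu_j-\nu\|\le5\eta$ for $j=1,2$. ∎

The restriction on the codimension enters in the next lemma.

LEMMA 10. *If $\operatorname{codim}G\ge2$, then there is a finite critical set.*

PROOF. Call a compact set *doubly critical* if, for each of its open neighborhoods $O$, the set $\mathcal K(O)$ contains two linearly independent measures.

Such sets exist. Since $G$ is proximinal, each $f\notin G$ has a reference measure $\nu$ with $\nu(f)=d(f)$. Fix one such $\nu$. Since $\operatorname{codim}G\geq 2$, there is $f'\in\ker\nu\setminus G$, and it gives a reference measure independent of $\nu$. The union of the two supports is doubly critical.

An open set that contains the intersection of a nested family of compact sets contains a member of the family. By Zorn's lemma there is therefore a minimal doubly critical set $Z$. We show that $Z$ is finite.

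Let $z_1,\dots,z_n$ be distinct points of $Z$, with disjoint open neighborhoods $W_1,\dots,W_n$. By minimality, there are open sets $O_i\supset Z\setminus W_i$ such that $\mathcal K(O_i)$ does not contain two linearly independent measures. The open set $E:=\bigcap_i(O_i\cup W_i)$ contains $Z$. By Lemma 8, there are compatible $\mu_1,\mu_2\in\mathcal K(E)$ with $\|\mu_1-\mu_2\|\ge\tau/36$.

For some $i$ we have $(|\mu_1|+|\mu_2|)(W_i)\le2/n$. Since $E\setminus O_i\subset W_i$, Lemma 9 applies to $O_i$ with $\epsilon=3/n$. It gives $\tau/36\le30(L+1)/n$, which bounds $n$. ∎

LEMMA 11. *If $Z$ is a finite critical set, then the support of every elementary measure has at most $(\operatorname{card}Z+1)(2L+1)$ points.*

PROOF. Let $R\supset Z$ be compact, and let $Y$ be the closure in $C(R)$ of the restrictions of the elements of $G$. The dual of $Y$ is the space of measures on $R$ modulo $G^\perp(R)$. By Lemma 7, the adjoint of the restriction map $G\to Y$ is bounded below by $1/L$. By the dual form of the open mapping theorem [16, Theorem 4.13], each element of the unit ball of $Y$ is then the restriction of an element of $G$ of norm at most $2L$.

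It follows that $G_0:=\{g\in G:g=0\text{ on }Z\}$ has the uniform extension property with constant $2L$. By Theorem 5, each elementary measure of $G_0$ is supported on at most $2L+1$ points. This is also true if $G_0=\{0\}$, whose elementary measures are signed point masses.

Let $\mu$ be elementary for $G$, and put

$$D:=G_0^\perp\cap\{h\mu:h\in L^\infty(|\mu|)\}.$$

By Lemma 2, the natural map $D\to(G/G_0)^*$ has kernel $\mathbb R\mu$. Hence $\dim D\le\operatorname{card}Z+1$, and $D$ has a basis consisting of extreme points of its unit ball.

Each such extreme point $\rho$ is elementary for $G_0$. Indeed, if $\rho$ is the midpoint of $\rho_1,\rho_2$ in the unit ball of $G_0^\perp$, then $|\rho_i|\le2|\rho|$, so $\rho_i\in D$ and $\rho_i=\rho$. Since $\mu\in D$, the lemma follows. ∎

It remains to exclude small atoms. By the example $(1,1,\epsilon)$ of Section 1, their masses cannot be bounded below in terms of $L$ and $\tau$. We use a compactness argument instead.

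LEMMA 12. *If the supports of the elementary measures have bounded finite cardinality, then $m(G)>0$.*

PROOF. Suppose not. Then there are elementary measures $\mu_n$ with atoms $x_n$ whose masses tend to zero. Put $I_n:=\operatorname{supp}\mu_n\setminus\{x_n\}$. We may assume that all $I_n$ have the same cardinality $q\ge1$. By Lemma 2, $G^\perp(I_n)=\{0\}$, so

$$\epsilon_n:=\min\{\|\lambda\|_G:\operatorname{supp}\lambda\subset I_n,\ \|\lambda\|=1\}>0. \tag{10}$$

Restricting $\mu_n$ to $I_n$ shows that $\epsilon_n\to0$. Pass to a subsequence on which $\epsilon_n$ decreases and $L\epsilon_n\le1/2$. Let $\lambda_n$ attain the minimum in (10), and put $e_n:=\lambda_n/\epsilon_n$.

We claim that for $k>n$ there is a measure $b_{nk}$ on $I_n\cup I_k$ with

$$\|b_{nk}\|\le4L,\qquad\|e_n-b_{nk}\|_G\le3\epsilon_k/\epsilon_n. \tag{11}$$

If $G^\perp(I_n\cup I_k)\ne\{0\}$, this follows from Lemma 7, because $\|e_n\|_G=1$. Otherwise, add the point $x_n$. The set $R:=I_n\cup I_k\cup\{x_n\}$ then satisfies $G^\perp(R)=\mathbb R\mu_n$. By Lemma 7, there are scalars $c,c'$ with

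$$\|\lambda_n-c\mu_n\|\le L\epsilon_n,\qquad\|\lambda_k-c'\mu_n\|\le L\epsilon_k.$$

Both $|c|$ and $|c'|$ lie in $[1/2,3/2]$. Hence $b_{nk}:=(\lambda_n-(c/c')\lambda_k)/\epsilon_n$ satisfies (11), and the claim is proved.

An enumeration of $I_n$ gives a linear isometry $J_n$ from $\ell_1^q$ onto the measures on $I_n$. Write $b_{nk}=J_ny_{nk}+J_kz_{nk}$, where $y_{nk},z_{nk}\in\ell_1^q$ have norm at most $4L$. After a diagonal selection, we may assume that the iterated limits

$$y:=\lim_n\lim_ky_{nk},\qquad z:=\lim_n\lim_kz_{nk}$$

exist. Then (11) gives

$$\lim_{n\to\infty}\ \limsup_{k\to\infty}\ \|e_n-J_ny-J_kz\|_G=0. \tag{12}$$

By (12), the sequence $(J_kz)$ is Cauchy for $\|\cdot\|_G$. Using (12) again, we conclude that $\|e_n-J_n(y+z)\|_G\to0$. But this measure is supported in $I_n$, so (10) gives

$$\|e_n-J_n(y+z)\|_G\ge\epsilon_n\Big(\frac1{\epsilon_n}-8L\Big)\longrightarrow1,$$

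a contradiction. ∎

We now drop the standing hypothesis (H) and prove the main result.

THEOREM 13. *Let $G$ be a nonzero closed subspace of $C_0(T)$ of codimension at least two, finite or infinite. Then conditions* (a)–(f) *of Section 1 are equivalent. In particular,*

$$\Lambda<\infty\iff\Gamma>0\iff m(G)>0,$$

*and if $G$ is proximinal with $m(G)=0$, then $\omega_0=2$.*

PROOF. Theorems 4 and 5 show that (a), (e) and (f) are equivalent. Inequality (2) gives (a)⇒(b), and (b)⇒(c) is clear. If (c) holds, then $\omega_0=0$ by the homogeneity of $P_G$, so (d) holds.

Assume (d). By Proposition 19, $\omega_0=0$. Choose $0<\tau<1/4$ with $\omega(\tau)<1/2$, and put $L:=1/(2\tau)$. Then (H) holds, and Lemmas 10, 11 and 12 give (e). ∎

Although $\Lambda$ does not control the masses of the atoms, it controls their number.

COROLLARY 14. *If $\operatorname{codim}G\ge2$ and $\Lambda<\infty$, then every elementary measure is supported on at most $2\Lambda+1$ points.*

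PROOF. For any $L>\Lambda$, hypothesis (H) holds with a small $\tau$. Let $\mu$ be elementary. Its support $C$ is finite by Theorem 13, and $G^\perp(C)=\mathbb R\mu$ by Lemma 2. By the Krein–Milman theorem there is an elementary measure other than $\pm\mu$. Adding its atoms to $C$ one at a time, we reach a finite set $R$ with $\dim G^\perp(R)=2$. Discard the points of $R$ at which all elements of $G^\perp(R)$ vanish. Then $R$ still contains $C$ properly.

Fix $x\in R$. We have $G^\perp(R\setminus\{x\})=\mathbb R\nu$ for some $\nu\ne0$. Choose $\rho\in G^\perp(R)$ with $\|\rho\|=\operatorname{dist}(\rho,\mathbb R\nu)=1$. Lemma 7, applied to the restriction of $\rho$ to $R\setminus\{x\}$, gives $1\le(L+1)|\rho(\{x\})|$.

Let $\rho_1,\rho_2$ be an Auerbach basis of $G^\perp(R)$, that is, a basis of unit vectors whose coordinate functionals have norm one. Then

$$\frac1{L+1}\le|\rho_1(\{x\})|+|\rho_2(\{x\})|\qquad\text{for all }x\in R.$$

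Summing over $R$ gives $\operatorname{card}C+1\le\operatorname{card}R\le2(L+1)$. Now let $L\downarrow\Lambda$. ∎

Recall that $G$ is a Chebyshev subspace if each $P_G(f)$ is a singleton. The next corollary extends Cline's theorem [5] to arbitrary dimension. For compact $T$ and finite codimension, Morris [9] proved that even pointwise continuity fails.

COROLLARY 15. *Let $T$ be infinite, and let $G$ be a Chebyshev subspace with $\dim G\ge2$ and $\operatorname{codim}G\ge2$. Then $\omega_0=2$. In particular, $P_G$ is not uniformly continuous on the unit ball.*

PROOF. Let $\mu$ be a reference measure, and let $s$ be a function of norm one that it certifies. Suppose that $g\in G$ vanishes on $\operatorname{supp}\mu$ and $\|g\|\le1$. Then both $0$ and $g$ are best approximations to $(1-|g|)s$, so $g=0$.

Assume that $\omega_0<2$. By Theorem 13, some reference measure has finite support, and hence $n:=\dim G<\infty$. Every set $R$ of $n+1$ points then supports a reference measure, so elements of $G$ are determined by their values on $R$. The uniform extension property gives $\|g\|\le M\max_R|g|$ for all $g\in G$ and all such $R$.

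Let $p$ be an accumulation point of $T$ in its one-point compactification. Since $n\ge2$, some nonzero $g\in G$ vanishes at $p$. Choosing $R$ close to $p$ gives a contradiction. ∎

COROLLARY 16. *If $2\le\operatorname{codim}G<\infty$, then $\Lambda<\infty$ if and only if every measure in $G^\perp$ has finite support.*

PROOF. The space $G^\perp$ is spanned by elementary measures, so necessity follows from Theorem 13. Conversely, if all its elements have finite support, then its unit ball is a polytope, and $m(G)>0$. ∎

We close the section with two examples.

First, let $G\subset C([0,1]^2)$ consist of the sums $g_1(x)+g_2(y)$. For $n\ge2$, take distinct $x_1,\dots,x_n$ and distinct $y_1,\dots,y_n$, and put $y_{n+1}:=y_1$. By Lemma 2, the measure $\frac1{2n}\sum_i(\delta_{(x_i,y_i)}-\delta_{(x_i,y_{i+1})})$ is elementary. Hence $m(G)=0$, and all of (a)–(f) fail.

Second, the existence of a Lipschitz selection of $P_G$ cannot be added to (a)–(f), although it can be added in finite dimensions [3]. Let $G\subset C([0,1]\cup[2,3])$ consist of the functions with mean zero on each of the two intervals. Subtracting the two means is a bounded linear selection of $P_G$, but $m(G)=0$.

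## 4. CONSTRUCTION OF THE AUXILIARY FUNCTIONS

The first construction gives the upper bound in Theorem 4. The second produces the chains used in Section 3. The third magnifies a displacement of best approximations until it is almost 2. As in [4], the tools are truncation and cutoff functions.

PROPOSITION 17. *Let $G$ be proximinal, let $\mu$ be elementary, and let $U$ be a Borel set with $0<|\mu|(U)<1$. Then $\Gamma\le1/\gamma_U$.*

PROOF. Write $s:=s_\mu$, and fix $0<\eta<\gamma_U|\mu|(U)/3$. Choose in turn:

- $g\in G$ with $\int|g-h_U|\,d|\mu|\le\eta$;
- $t>0$ with $t\|g\|\le1$;
- $q\in X$ with $\|q\|\le1$ and $\mu(q)\ge1-t\eta$.

Let $f\in X$ be the truncation of $q+tg$ to $[-1-t,1+t]$. At each point, $f-tg$ is the truncation of $q$ to an interval containing 0. Hence $d(f)\le\|f-tg\|\le1$. Since $sq\le1$, we also have

$$sq+tsg-t(sg-1)^+\le sf\le1+tsg. \tag{13}$$

Because $sh_U\le1$, we have $(sg-1)^+\le|g-h_U|$. The first inequality in (13) therefore gives $d(f)\ge\mu(f)\ge1-2t\eta$, and so $\|f\|-d(f)\le t(1+2\eta)$.

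Let $p\in P_G(f)$. The function $1-s(f-p)$ is nonnegative, and its integral with respect to $|\mu|$ is at most $2t\eta$. By the second inequality in (13), $sp\le1-s(f-p)+tsg$. Integration over $U$ gives

$$\int_Usp\,d|\mu|\le3t\eta-t\gamma_U|\mu|(U).$$

Thus $\operatorname{dist}(0,P_G(f))\ge t\big(\gamma_U-3\eta/|\mu|(U)\big)>0$, and

$$\Gamma\le\frac{1+2\eta}{\gamma_U-3\eta/|\mu|(U)}.$$

Now let $\eta\to0$. ∎

PROPOSITION 18. *Assume* (H). *Let $\nu\in\mathcal K(A)$, $\lambda\prec A$, $\|\lambda\|\le1$, $\phi\in X$ and $\|\phi\|\le1$. Then there is a chain for these data.*

PROOF. Put $\mu_0:=\nu$, and let $r_0$ be any function of norm one certified by $\nu$. Suppose that $r_k$ and $\mu_k$ have been constructed. Choose $\chi_+,\chi_-\in X$ with values in $[0,1]$ such that $\chi_\pm$ vanishes outside $A^\pm$ and equals 1 on

$$K^\pm:=\operatorname{supp}\lambda^\pm\cup\operatorname{supp}\nu^\pm\cup\operatorname{supp}\mu_k^\pm.$$

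Put $\tilde r:=\chi_+r_k^+-\chi_-r_k^-$. Then $|\tilde r|\le|r_k|$, and $\tilde r=r_k$ on $\operatorname{supp}\mu_k$. Hence $d(\tilde r)=\|\tilde r\|=\|r_k\|$. Moreover, $\tilde r\ge r_k$ on $K^+$ and $\tilde r\le r_k$ on $K^-$, so

$$\lambda(\tilde r)\ge\lambda(r_k),\qquad\nu(\tilde r)\ge\nu(r_k). \tag{14}$$

Let $h:=\tau\|r_k\|=t_{k+1}-t_k$. By (H) and homogeneity, there is $g\in P_G(\tilde r+h\phi)$ with $\|g\|\le Lh$. Define

$$r_{k+1}:=\tilde r+h\phi-g.$$

Since $\|r_{k+1}\|=d(\tilde r+h\phi)$, we have

$$\|r_{k+1}-\tilde r\|\le(L+1)\tau\|r_k\|<(1-\tau)\|r_k\|\le\|r_{k+1}\|. \tag{15}$$

In particular $r_{k+1}\ne0$. Let $\mu_{k+1}$ certify $r_{k+1}$. By (15),

$$\operatorname{supp}\mu_{k+1}^\pm\subset\{\pm\tilde r>0\}\subset A^\pm\cap\{\pm r_k>0\}.$$

Therefore $\mu_{k+1}\in\mathcal K(A)$, and $\mu_{k+1}$ is compatible with $\mu_k$. The identity $\|r_{k+1}\|=\mu_{k+1}(\tilde r)+h\mu_{k+1}(\phi)$ gives (5). Inequalities (6) and (7) follow by induction from (14), since $\nu(g)=0$ and $\lambda(g)\le Lh\|\lambda\|_G$. ∎

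PROPOSITION 19. *If $G$ is proximinal, then $\omega_0=0$ or $\omega_0=2$.*

PROOF. Suppose that $\omega_0>0$, and let $0<t<1$. Choose $r$ and $\phi$ with $\|r\|=d(r)=1$, $\|\phi\|\le t$, and

$$D:=\operatorname{dist}(0,P_G(r+\phi))\ge\omega_0/2.$$

Put $k:=2/(D+4t)$. If $k\le1$, then $\omega(t)\ge2-4t$. We show that if $k>1$, then $\omega(kt)\ge kD$. Since $\max\{t,kt\}\le4t/\omega_0$, it will follow in either case that

$$\omega\Big(\frac{4t}{\omega_0}\Big)\ge\min\Big\{2-4t,\ \frac{2\omega_0}{\omega_0+8t}\Big\}.$$

Letting $t\to0$ then gives $\omega_0=2$.

So assume that $k>1$. Choose $g\in P_G(r+\phi)$ with $\|g\|\le D+t$, and put

$$\ell:=d(r+\phi),\quad w:=\phi-g,\quad a:=(1-\ell+w)^+,\quad b:=(1-\ell-w)^+.$$

Since $|1-\ell|\le t$, we have $a+b\le D+3t<2/k$. The inequalities $|r|\le1$ and $|r+w|\le\ell$ give $-1+b\le r\le1-a$. We may therefore write $r=1-a-y(2-a-b)$ with a continuous function $y:T\to[0,1]$. Define

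$$\hat r:=1-ka-y(2-ka-kb),\qquad\hat\ell:=1+k(\ell-1).$$

Here $\hat\ell>0$, because $kt<1/2$. The function $\hat r$ depends continuously on the values of $r$ and $w$ and vanishes when both do, so $\hat r\in X$. It takes values between $-1+kb$ and $1-ka$, and $\hat r=\pm1$ wherever $r=\pm1$. Hence $\|\hat r\|=d(\hat r)=1$.

A direct calculation gives

$$\ell-(r+w)=(\ell-1-w)^++y(2-a-b),$$

$$\hat\ell-(\hat r+kw)=k(\ell-1-w)^++y(2-ka-kb).$$

The corresponding formulas for $\ell+(r+w)$ and $\hat\ell+(\hat r+kw)$ have $-w$ and $1-y$ in place of $w$ and $y$ on the right. Consequently, for both signs,

$$0\le\hat\ell\pm(\hat r+kw)\le k\big(\ell\pm(r+w)\big). \tag{16}$$

By (16), a measure that certifies $r+w$ also certifies $\hat r+kw$, and $d(\hat r+k\phi)=\hat\ell$.

Let $p\in P_G(\hat r+k\phi)$, and write $p=k(g+h)$ with $h\in G$. Then $|\hat r+kw-kh|\le\hat\ell$, and (16) gives $|r+w-h|\le\ell$. Thus $g+h\in P_G(r+\phi)$, so $\|p\|\ge kD$. This proves that $\omega(kt)\ge kD$. ∎
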